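# The value of a gradient: minimax rates for gradient-enhanced deep neural network approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much derivative data reduce the number of samples needed to learn a neural network. The target is a network on $\mathbb R^d$ with a smooth activation, fixed depth, arbitrary width and bounded weight norms. At each of $n$ random points one observes its value and $q$ randomly chosen partial derivatives. The inputs may be uniform on the cube, Gaussian, or well-conditioned log-concave. For $n$ at most polynomial in $d$, we prove that the minimax squared error, in $L^2$ and in $H^1$, is
$$\min\Big\{1,\frac{d}{(q+1)n}\Big\}$$
up to a factor $n^{\delta}\operatorname{polylog}(d)$, for every $\delta>0$. In this sense one gradient is worth $d$ function values. Other non-adaptive linear measurements do no better, higher derivatives give no further gain, and the $H^1$ rate fails for ReLU. As an application, gradients allow expectations of a quantity of interest to be estimated with error nearly $1/n$ instead of $1/\sqrt n$.

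## 1 Introduction

Adjoint solvers and automatic differentiation return all $d$ partial derivatives of a function for about the price of one evaluation. This is the reason for fitting surrogates to gradients as well as values, as in Sobolev training [2] and gradient-enhanced polynomial chaos [4]. The hope is that $d+1$ numbers at one point can replace $d+1$ separate simulations.

Feng and Zeng [1] proposed a gradient-enhanced network model for uncertainty quantification and observed large savings in experiments. Their generalization bound does not explain these savings, since it is larger by a factor $d$ than the corresponding bound without gradients [12]. More recently, Fisher, Li, Marzouk and Schorlepp [3] asked which prediction problems certifiably benefit from Sobolev training. Their replica calculation for random features shows that some do not.

We show that the hoped-for factor $d$ is achieved on Barron classes and their deep analogues. The results are as follows.

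- **The minimax rate.** With $q$ partial derivatives per point, the risk is $\min\{1,d/((q+1)n)\}$ up to subpolynomial factors (Theorem 3.1). Accuracy $\varepsilon$ takes about $d/\varepsilon^2$ function values, but only about $1/\varepsilon^2$ gradients.
- **Optimality among measurements.** The lower bound holds for any $(q+1)n$ exact non-adaptive linear measurements (Theorem 3.8). Derivatives of any fixed higher order do not improve the exponent (Corollary 3.9).
- **The role of smoothness.** For ReLU networks in high dimension, the squared $H^1$ risk with full gradients is at least of order $(n\log n)^{-2/3}$ (Theorem 3.10).
- **Uncertainty quantification.** Gradients nearly double the Monte Carlo exponent, with polylogarithmic dependence on $d$ (Theorem 4.1).

Several earlier results are related. For sparse polynomials, Adcock and Sui [5] showed that gradient data give a stronger error norm at the same sample complexity. Hall and Yatchew [6] obtained faster rates from noisy derivative data in fixed dimension. Active subspaces [7] use gradients to reduce the dimension, and Luo, O'Leary-Roseberry, Chen and Ghattas [8] bound the resulting truncation and sampling errors for infinite-dimensional Gaussian inputs. For a quadratic function, a gradient is a matrix–vector product, and analogues of our rates are known from randomized low-rank approximation [9] and trace estimation [10]. For $q=0$, an $L^2$ upper bound of order $d/n$ is a standard fast rate [14]. To our knowledge, the minimax gain from derivatives has not previously been determined for networks of unrestricted width.

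Our estimator uses active subspaces at several scales. Outside the leading $k$ directions, a gradient has small variance in each direction. That part of it can therefore be tested accurately against functions of complexity about $k$. The symmetry of the Hessian then controls what these tests miss in terms of the error at the next scale.

Section 2 gives the setting and the estimator. Section 3 proves the error estimates, Section 4 applies them to uncertainty quantification, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem setup

Let $\rho$ be a known probability measure on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$. Put $\|u\|_{H^1}^2=\|u\|^2+\|\nabla u\|^2$. For an orthogonal projection $P$, let $P^\perp=I-P$.

Fix $0\le q\le d$. The points $x_1,\dots,x_n$ are independent with law $\rho$. Independently of the points and of each other, $\Pi_1,\dots,\Pi_n$ are projections onto uniformly random sets of $q$ coordinates. The data for a target $f$ are
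$$\big(x_i,\ \Pi_i,\ f(x_i),\ \Pi_i\nabla f(x_i)\big),\qquad i=1,\dots,n.$$
Thus $q=0$ is noiseless regression and $q=d$ is the data model of [1]. For the class $\mathcal F$ defined below, the minimax risk is
$$\mathcal R(n,q)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_{H^1}^2 .$$

### 2.2 Barron classes and input distributions

**Definition 2.1 (Network class).** Fix an activation $\sigma$, a radius $R\ge1$ and a number $L\ge1$ of hidden layers. Let
$$\mathcal F_0=\{w\cdot x+b:\ |w|\le R,\ |b|\le R\},$$
$$\mathcal F_l=\Big\{b+\sum_j a_j\sigma(g_j):\ g_j\in\mathcal F_{l-1},\ |b|+\sum_j|a_j|\le R\Big\},$$
where the sums have any finite length. The class $\mathcal F$ is the closure of $\mathcal F_L$ under locally uniform convergence.

This class is convex and symmetric. For $L=1$ it is a Barron ball [11, 12], and for $L>1$ it is a path-norm class in the spirit of [13]. The Euclidean norm in the first layer is the usual scaling under which pre-activations have size one. It allows more weight vectors than the $\ell^1$ norm used in [1]. Under the $\ell^1$ norm, the bounds for function values are already logarithmic in $d$.

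**Assumption 2.1.** For some $K\ge1$:

- **(A1)** $\sigma$ is smooth, each derivative of order at least one is bounded, and $\sigma$ is not a polynomial on $[-1,1]$.
- **(A2)** $\rho$ has mean zero and a log-concave density, and it satisfies Talagrand's inequality $W_2(\nu,\rho)^2\le 2K\,\mathrm{KL}(\nu\|\rho)$ for all $\nu$.
- **(A3)** $\|\nabla u\|^2\le K\|u\|(\|\nabla u\|+\|\nabla^2u\|)$ for every smooth $u$ whose derivatives of order at least one are bounded.

Condition (A1) covers tanh, the logistic function, softplus, GELU and sine. By Cauchy–Schwarz, (A3) extends to vector-valued $u$. Talagrand's inequality has the standard consequences [15]
$$\operatorname{Var}_\rho u\le K\|\nabla u\|^2,\qquad \mathbb E e^{w\cdot x}\le e^{K|w|^2/2},\qquad \mathbb E e^{|x|^2/(4Kd)}\le\sqrt2. \tag{2.1}$$
The third follows from the second by convexity.

Below, $c,C>0$ depend only on $\sigma,R,L,K$ and on auxiliary parameters such as $\delta,\eta,p,J$. They never depend on $d,n,q$ or the widths.

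**Lemma 2.1.** *Conditions (A2) and (A3) hold, with $K$ independent of $d$, for the uniform law on $[-1,1]^d$. They also hold for smooth centered densities $e^{-U}$ with $\alpha^{-1}I\preceq\nabla^2U\preceq\alpha I$, for fixed $\alpha$.*

*Proof.* Talagrand's inequality holds for strongly log-concave laws and passes to Lipschitz images [15]. The uniform law is a 1-Lipschitz image of the standard Gaussian. This gives (A2).

For $e^{-U}$, put $\mathcal Lu=\nabla U\cdot\nabla u-\Delta u$. Integration by parts gives
$$\|\nabla u\|^2=\langle u,\mathcal Lu\rangle,\qquad \|\mathcal Lu\|^2=\|\nabla^2u\|^2+\langle\nabla u,\nabla^2U\,\nabla u\rangle,$$
and (A3) follows.

For the cube, write $a_j=\|\nabla^ju\|$ and assume $a_1>0$. Set
$$t=\frac{a_1}{8(a_1+a_2)},\qquad F_i=\min\Big\{1,\frac{1-|x_i|}t\Big\}\partial_iu.$$
On $[-1,1]$ we have $\sup\phi^2\le\mathbb E\phi^2+4\mathbb E|\phi\phi'|$. Applying this in each coordinate gives
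$$B:=\sum_i\mathbb E\big[1_{|x_i|>1-t}(\partial_iu)^2\big]\le t(a_1^2+4a_1a_2)\le a_1^2/2 .$$
Since $F_i$ vanishes on the faces $x_i=\pm1$, two integrations by parts give $\mathbb E\,\partial_iF_i\,\partial_jF_j=\mathbb E\,\partial_jF_i\,\partial_iF_j$. Hence
$$\|\operatorname{div}F\|\le\|\nabla F\|\le a_2+\sqrt B/t\le7(a_1+a_2).$$
Finally, $a_1^2/2\le\langle F,\nabla u\rangle=-\langle\operatorname{div}F,u\rangle\le7a_0(a_1+a_2)$. ∎

Let $\mathcal A=\{\prod_{l=0}^{L-1}\sigma'(g_l):g_l\in\mathcal F_l\}$. Its elements are uniformly bounded.

**Lemma 2.2.** *Every $g\in\mathcal F$ satisfies $\mathbb Eg^4\le C$ and $\sup_x|\nabla^sg(x)|\le C_s$ for $s\ge1$. For every vector field $U\in L^2(\rho)$,*
$$|\langle U,\nabla g\rangle|\le R^{L+1}\sup_{\Phi\in\mathcal A}|\mathbb E[U\Phi]|. \tag{2.2}$$

*Proof.* The first two bounds follow by induction on the layers. For the first, use (2.1) and Minkowski's inequality. For the second, use the chain rule and $|A\otimes B|=|A||B|$.

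The chain rule also writes the gradient of $g\in\mathcal F_L$ as a sum over paths, $\nabla g=\sum_\pi c_\pi w_\pi\Phi_\pi$, with $|w_\pi|=1$, $\Phi_\pi\in\mathcal A$ and $\sum|c_\pi|\le R^{L+1}$. This gives (2.2). By the derivative bounds, locally uniform convergence in $\mathcal F_L$ implies locally uniform convergence of all derivatives. So the claims pass to $\mathcal F$. ∎

**Lemma 2.3.** *Let $u$ be vector-valued, with $\|u\|\le C_0$ and $\sup_x|\nabla^su|\le C_s$ for all $s\ge1$. For $0<\eta<1$ and $m\ge1$,*
$$\|\nabla u\|\le C\|u\|^{1-\eta},\qquad \|\nabla u\|^2\le Cm^{\eta}\big(\|u\|^2+m^{-1}\big).$$

*Proof.* Let $b_j=\max_{i\le j}\|\nabla^iu\|$. By (A3) we may assume $b_0>0$, and $b_j^2\le2Kb_{j-1}b_{j+1}$. Thus $b_{j+1}/b_j\ge(2K)^{-j}b_1/b_0$. Multiplying over $j<s$ gives $b_1\le(2K)^sb_0^{1-1/s}b_s^{1/s}$. Take $s\ge1/\eta$. The second claim follows from $y^{1-\eta}\le m^\eta(y+1/m)$. ∎

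### 2.3 The estimator

Fix integers $m\ge3$ and $J\ge2$.

**Definition 2.2 (Smoothing operator).** For an orthogonal projection $P$, let $\Sigma=2K(P^\perp+P/m)$. Let $Y=X+\Sigma^{1/2}Z$, where $X\sim\rho$ and $Z\sim N(0,I)$ are independent. Define Markov operators
$$Gu(x)=\mathbb E\big[\,\mathbb E[u(X)\mid Y]\ \big|\ X=x\big],\qquad S_P=G^{\lceil\log_2(2d)\rceil}.$$
They act componentwise on vector fields.

The operator $G$ is an anisotropic form of the proximal sampler [16, 17]. Roughly, $S_P$ keeps $Px$ and resamples the other directions.

**Definition 2.3 (Multiscale gradient-enhanced estimator).** Let $q\ge1$. An *update* of a current network $g\in\mathcal F$ uses $2m$ new observations. For each of them compute
$$v=\frac dq\,\Pi\,\nabla(f-g)(x).$$
Call the results $v_1',\dots,v_m'$ in the first half and $(x_1,v_1),\dots,(x_m,v_m)$ in the second.

1. Let $\Gamma=\sum_iv_i'v_i'^{\,T}$. Put $k_0=0$ and $k_j=\lfloor m^{j/J}\rfloor$ for $1\le j\le J$. Let $P_j$ project onto the leading $\min(k_j,d)$ eigenvectors of $\Gamma$. Put $S_j=S_{P_j}$ for $1\le j\le J$, and $S_{J+1}=I$.
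2. For $0\le j\le J$, $\Phi\in\mathcal A$ and a vector field $U$, define
$$\mu_j(U,\Phi)=\mathbb E_\rho\big[P_j^\perp U\;S_{j+1}\Phi\big],\qquad \hat\mu_j(\Phi)=\frac1m\sum_{i=1}^mP_j^\perp v_i\;S_{j+1}\Phi(x_i).$$
3. Return a network $g^+\in\mathcal F_L$ that minimizes, to within $1/m$,
$$\max_j\ \sup_{\Phi\in\mathcal A}\ \big|\mu_j(\nabla g^+-\nabla g,\Phi)-\hat\mu_j(\Phi)\big|.$$

Start from $g=0$ and perform $J$ updates. With one further point $x$, output $\hat f=g+f(x)-g(x)$.

All choices can be made measurably by restricting to countable dense sets of weights. Matching correlations uniformly is the idea of the Dantzig selector [18]. Refitting residuals on fresh samples is also a known device; see, for example, [19].

## 3 Error estimates for gradient-enhanced approximation

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $0<\delta<1$ and $p\ge1$, and put*
$$\tau=\min\Big\{1,\frac d{(q+1)n}\Big\}.$$

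*(a) For all $n,d\ge1$ and $0\le q\le d$,*
$$\mathcal R(n,q)\le C\,n^{\delta}(\log 3d)^{C}\,\tau .$$

*(b) If $d\ge C$ and $n\le d^p$, then for all $0\le q\le d$,*
$$\mathcal R(n,q)\ge c\,n^{-\delta}(\log 3d)^{-2}\,\tau .$$
*This lower bound also holds when the error is measured in $L^2(\rho)$.*

Part (a) does not hold for arbitrary minimizers of the empirical Sobolev loss of [1], even within $\mathcal F$. Take Gaussian inputs, $L=1$, $f=0$ and $n<d$. Choose a unit vector $u$ orthogonal to all $x_i$, and $b\in[-1,1]$ with $\sigma''(b)\neq0$. The network
$$\tfrac14\big(\sigma(b+u\cdot x)+\sigma(b-u\cdot x)-2\sigma(b)\big)$$
fits every value and gradient exactly, but its error is a positive constant.

### 3.1 Smoothing and a stability estimate

For a given $S=S_P$, write $W(x)=W_2(S(x,\cdot),\rho)$.

**Lemma 3.2.** *Let $\operatorname{rank}P\le k$ with $k\ge1$. Then $S$ is self-adjoint on $L^2(\rho)$, and smooth Lipschitz functions $u$ satisfy*
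$$\langle u,(I-S)u\rangle\le C\log(3d)\big(\|P^\perp\nabla u\|^2+m^{-1}\|\nabla u\|^2\big). \tag{3.1}$$
*If $x_1,\dots,x_m\sim\rho$, then*
$$\mathbb E\max_{i\le m}W(x_i)^2\le Ck\log m. \tag{3.2}$$

*Proof.* Let $s=\lceil\log_2(2d)\rceil$. The operator $G$ is a conditional expectation followed by its adjoint. Hence $0\preceq G\preceq I$ and $I-G^s\preceq s(I-G)$.

The density of $X$ given $Y$ is a log-concave function times a Gaussian density with covariance $\Sigma$. For such a law the Brascamp–Lieb inequality [20] bounds $\operatorname{Var}u$ by $\mathbb E[\nabla u^T\Sigma\nabla u]$. Therefore
$$\langle u,(I-G)u\rangle=\mathbb E\operatorname{Var}(u(X)\mid Y)\le\langle\nabla u,\Sigma\nabla u\rangle,$$
which proves (3.1).

For (3.2), put $\nu_j^x=G^j(x,\cdot)$ and $w_j(x)=W_2(\nu^x_j,\rho)^2$. Consider the densities
$$p_j^x=\nu_j^x*N(0,\Sigma),\qquad p=\rho*N(0,\Sigma),\qquad \tilde p=\rho*N(0,2KI),$$
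and let $M_j(x)=\int p_j^x\,\tilde p/p$. Since $\rho$ is invariant, $\int p_j^x\,d\rho(x)=p$. Hence $\mathbb E_\rho M_j=1$.

The kernel $y\mapsto\operatorname{Law}(X\mid Y=y)$ maps $p_j^x$ to $\nu_{j+1}^x$ and $p$ to $\rho$. By data processing and Jensen's inequality,
$$\mathrm{KL}(\nu_{j+1}^x\|\rho)\le\mathrm{KL}(p_j^x\|p)\le\mathrm{KL}(p_j^x\|\tilde p)+\log M_j(x).$$
For any $a,b\in\mathbb R^d$,
$$\mathrm{KL}\big(N(a,\Sigma)\,\|\,N(b,2KI)\big)\le\frac{|a-b|^2}{4K}+\frac k2\log m.$$
Average this over an optimal coupling of $\nu_j^x$ and $\rho$, using the joint convexity of KL. Together with (A2), this gives
$$w_{j+1}\le\tfrac12w_j+Kk\log m+2K\log M_j .$$
Since $w_0(x)\le|x|^2+Kd$ and $2^s\ge d$, it follows that
$$W(x)^2\le\frac{|x|^2}d+K+2Kk\log m+4K\log\prod_{j<s}M_j(x)^{2^{j-s}}.$$
The product has expectation at most one, by Hölder's inequality. Markov's inequality and (2.1) now give
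$$\mathbb P\big(W^2>K+2Kk\log m+8Kt\big)\le3e^{-t}.$$
A union bound and integration in $t$ prove (3.2). ∎

The next lemma shows that the moments in Definition 2.3 control the whole gradient. Put $\|U\|_*=\max_j\sup_{\Phi}|\mu_j(U,\Phi)|$.

**Lemma 3.3 (Stability).** *For any projections $P_0=0,P_1,\dots,P_J$ and every $h\in\mathcal F-\mathcal F$,*
$$\|\nabla h\|^2\le Cm^{1/J}(\log3d)^J\big(\|\nabla h\|_*+m^{-1}\big).$$

*Proof.* Let $u_j=P_j^\perp\nabla h$ and split
$$\|u_j\|^2=\langle S_{j+1}u_j,u_j\rangle+\langle u_j,(I-S_{j+1})u_j\rangle .$$
The field $S_{j+1}u_j$ takes values in the range of $P_j^\perp$, so the first term equals $\langle S_{j+1}u_j,\nabla h\rangle$. By (2.2) and self-adjointness, it is at most $C\|\nabla h\|_*$.

The second term vanishes for $j=J$. For $j<J$, the symmetry of the Hessian gives
$$|P_j^\perp\,\nabla^2h\,P_{j+1}^\perp|\le|\nabla^2h\,P_{j+1}^\perp|=|P_{j+1}^\perp\nabla^2h|=|\nabla u_{j+1}| .$$
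Applying (3.1) to each component of $u_j$ therefore bounds the second term by $C\log(3d)(\|\nabla u_{j+1}\|^2+1/m)$. Lemma 2.3 with $\eta=J^{-2}$ yields
$$\|u_j\|^2\le C\|\nabla h\|_*+Cm^{1/J^2}\log(3d)\big(\|u_{j+1}\|^2+m^{-1}\big).$$
Iterate down to $u_0=\nabla h$. ∎

### 3.2 Uniform estimation of the moments

Let $\epsilon_i$ be independent random signs. We first recall the layer-by-layer Rademacher bound [21] in weighted form. Let $\mathcal G$ be $\mathcal F$ or $\mathcal A$, with first-layer biases allowed up to some $T\ge R$. For fixed numbers $c_i$ and points $y_i$,
$$r(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_ic_ig(y_i)\Big|\le C\Big(\sum_ic_i^2(|y_i|^2+T^2)\Big)^{1/2}. \tag{3.3}$$
For affine functions this is Cauchy–Schwarz. The functional $r$ is subadditive under sums of classes and unchanged by absolutely convex hulls. The contraction principle [22, Theorem 4.12] gives
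$$r(\phi\circ\mathcal G)\le2\operatorname{Lip}(\phi)\,r(\mathcal G)+|\phi(0)||c|.$$
Products of bounded functions reduce to these operations through $4ab=(a+b)^2-(a-b)^2$. Induction on the layers gives (3.3).

At typical points $|y_i|$ is of order $\sqrt d$. Smoothing replaces it by $W$.

**Lemma 3.4.** *Fix $S=S_P$, points $x_1,\dots,x_m$ and vectors $a_1,\dots,a_m$. Put $A=\sum_ia_ia_i^T$ and $D=\max_iW(x_i)+\sqrt{\log m}$. Then*
$$\mathbb E\sup_{\Phi\in\mathcal A}\Big|\sum_i\epsilon_ia_i\,S\Phi(x_i)\Big|\le C\log m\,\Big(D\|A\|_{\rm op}^{1/2}+(\operatorname{tr}A)^{1/2}\Big).$$

*Proof.* First consider scalar coefficients $c_i$. By gluing optimal couplings, we construct one variable $z\sim\rho$ and vectors $\Delta_i$ such that
$$z+\Delta_i\sim S(x_i,\cdot),\qquad \mathbb E|\Delta_i|^2=W(x_i)^2.$$

Fix a representation of $\Phi$ with first-layer units $w_j\cdot x+b_j$. If these units change by $t_j$, then $\Phi$ changes by at most $\sum_j\gamma_j|t_j|$, for fixed weights $\gamma_j\ge0$ with $\sum\gamma_j\le C$.

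The map $\Delta\mapsto\Phi(z+\Delta)$ has first-layer biases $b_j+w_j\cdot z$. Let $\Phi^z$ be obtained by clipping each $w_j\cdot z$ at $\pm C\sqrt{\log m}$. By (2.1),
$$|S\Phi(x_i)-\mathbb E\,\Phi^z(\Delta_i)|\le C/m .$$
For every $z$, the function $\Phi^z$ belongs to the class in (3.3) with $T=C\sqrt{\log m}$. Moving the expectation outside the supremum and applying (3.3) at the points $\Delta_i$ gives
$$\mathbb E\sup_\Phi\Big|\sum_i\epsilon_ic_iS\Phi(x_i)\Big|\le CD|c|. \tag{3.4}$$

Now let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $A$; there are at most $m$. Let $E_b$ be the span of the eigenvectors with indices in $[2^b,2^{b+1})$. For a unit vector $w\in E_b$, the coefficients $c_i=w\cdot a_i$ satisfy
$$|c|^2\le\lambda_{2^b}\le\min\{\|A\|_{\rm op},\,2^{-b}\operatorname{tr}A\}.$$
Changing $\epsilon_i$ changes the supremum in (3.4) by at most $C|c_i|$. By the bounded differences inequality, this supremum is subgaussian about its mean with parameter $C|c|$.

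Take the maximum over a $\frac12$-net of the unit sphere of $E_b$, of size at most $5^{2^b}$. The component in $E_b$ then contributes at most $C\lambda_{2^b}^{1/2}(D+2^{b/2})$. Summing over the at most $1+\log_2m$ blocks proves the lemma. ∎

The subspaces are computed from one sample and used on another. The following comparison needs only a second moment.

**Lemma 3.5.** *Let $v_1,v_1',\dots,v_m,v_m'$ be independent copies of a vector $v$. Put $V^2=\mathbb E|v|^2$ and $\Gamma=\sum_iv_i'v_i'^{\,T}$. There is a decomposition $v_i=a_i+e_i$, depending on all $2m$ vectors, with*
$$\sum_ia_ia_i^T\preceq3\Gamma,\qquad \mathbb E\sup_{|w|=1}\sum_i|w\cdot e_i|\le C(\log m)^{3/2}\sqrt m\,V .$$

*Proof.* Condition on the unordered pairs $\{v_i,v_i'\}$. This fixes $T=\sum_i(|v_i|^2+|v_i'|^2)$, and the orders within the pairs are independent fair coins. Sort the vectors into shells
$$s/2<|v|\le s,\qquad s=2^{-b}\sqrt T,\qquad 0\le b<\lceil\log_2m\rceil.$$
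If $v_i$ lies in no shell, set $e_i=v_i$. These vectors contribute at most $\sqrt T$.

Fix a shell. Let $A$ and $A'$ be the sums of $v_iv_i^T$ and of $v_i'v_i'^{\,T}$ over the vectors in it. Put $\lambda=64s^2\log m$ and $H=A+A'+\lambda I$. Then
$$H^{-1/2}(A-A')H^{-1/2}=\sum_i\epsilon_iD_i,\qquad D_i=u_iu_i^T-u_i'u_i'^{\,T}.$$
Here $u_i,u_i'$ are the members of the $i$th pair multiplied by $H^{-1/2}$, with members outside the shell replaced by zero. Their squared norms are at most $1/(64\log m)$, and their outer products sum to at most $I$. Hence $\sum_iD_i^2\preceq I/(32\log m)$.

The $D_i$ act on a space of dimension at most $2m$. The matrix Rademacher inequality [23, Theorem 1.2] gives
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\epsilon_iD_i\Big)\ge\tfrac12\Big)\le2m\exp\Big(-\frac{1}{8\|\sum_iD_i^2\|_{\rm op}}\Big)\le2m^{-3}.$$
Outside this event, $A\preceq3A'+\lambda I$. For $v_i$ in the shell, define
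$$a_i=3A'(3A'+\lambda I)^{-1}v_i,\qquad e_i=\lambda(3A'+\lambda I)^{-1}v_i .$$
Summing over the shell gives $\sum a_ia_i^T\preceq3A'$ and $\sum e_ie_i^T\preceq\lambda I$. The shell contains at most $4T/s^2$ vectors. By Cauchy–Schwarz, it contributes at most $16\sqrt{T\log m}$ to $\sum_i|w\cdot e_i|$.

Now sum over the shells. If some shell fails, set $e_i=v_i$ for all $i$ instead. This has conditional probability at most $2m^{-2}$ and costs at most $\sqrt{mT}$. Finally, use $\mathbb E\sqrt T\le\sqrt{2m}\,V$. ∎

**Lemma 3.6.** *In one update, let $h=f-g$ and $V^2=\mathbb E|v|^2$. The error*
$$\mathcal E=\max_j\sup_{\Phi}|\hat\mu_j(\Phi)-\mu_j(\nabla h,\Phi)|$$
*satisfies $\mathbb E\,\mathcal E\le Cm^{1/J}V/\sqrt m$.*

*Proof.* Since $\mathbb E[v\mid x]=\nabla h(x)$, each $\hat\mu_j$ is unbiased given the first half of the sample. By symmetrization, the expected error at level $j$ is at most
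$$\frac2m\,\mathbb E\sup_\Phi\Big|\sum_i\epsilon_iP_j^\perp v_i\,S_{j+1}\Phi(x_i)\Big| .$$
Insert the decomposition of Lemma 3.5, which does not depend on these signs. As $|S_{j+1}\Phi|\le C$, the vectors $e_i$ contribute at most $C(\log m)^{3/2}V/\sqrt m$.

The vectors $a_i$ lie in the range of $\Gamma$, which has rank at most $m$. So they contribute nothing when $j=J$. For $j<J$, the matrix $A=P_j^\perp(\sum_ia_ia_i^T)P_j^\perp$ satisfies
$$\|A\|_{\rm op}\le\frac{3\operatorname{tr}\Gamma}{k_j+1},\qquad\operatorname{tr}A\le3\operatorname{tr}\Gamma .$$
Apply Lemma 3.4, and then (3.2) conditionally on $\Gamma$. Since $\mathbb E\operatorname{tr}\Gamma=mV^2$, the contribution is at most
$$C\log m\,\bigg(\sqrt{\frac{k_{j+1}\log m}{k_j+1}}+1\bigg)\frac V{\sqrt m}.$$
Here $k_{j+1}/(k_j+1)\le m^{1/J}$. Sum over $j$ and absorb the logarithms into $m^{1/(2J)}$. ∎

### 3.3 The upper bound

*Proof of Theorem 3.1(a).* Take $J=\lceil6/\delta\rceil$ and $m=\lfloor(n-1)/(2J)\rfloor$. The zero estimator has bounded risk, which settles the cases $\tau=1$ and $m<3$.

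Suppose $q\ge1$, and put $\kappa=d/q$. Then $V^2=\kappa\|\nabla(f-g)\|^2$. The objective in step 3 equals $\mathcal E$ at $f$. It is continuous in $H^1$, and $\mathcal F_L$ is dense in $\mathcal F$ for that norm. Hence
$$\|\nabla(f-g^+)\|_*\le2\mathcal E+1/m.$$
Let $e_t=\mathbb E\|\nabla(f-g)\|^2$ after $t$ updates. Lemmas 3.3 and 3.6 and Jensen's inequality give
$$e_{t+1}\le B\Big(\sqrt{\kappa e_t/m}+\kappa/m\Big),\qquad B=Cm^{2/J}(\log3d)^J\ge1. \tag{3.5}$$
Put $e_*=4B^2\kappa/m$ and $y_t=\max\{1,e_t/e_*\}$. Then (3.5) implies $y_{t+1}\le\sqrt{y_t}$. Since $y_0\le Cm$,
$$e_J\le(Cm)^{2^{-J}}e_*\le Cm^{5/J}(\log3d)^{2J}\,\frac{d}{qm}.$$
After the final correction of the constant, (2.1) gives
$$\mathbb E\|\hat f-f\|^2=2\,\mathbb E\operatorname{Var}_\rho(f-g)\le2Ke_J.$$
This proves the claim for $q\ge1$.

For $q=0$ we use a simpler update. With $h=f-g$, estimate $\langle h,\phi\rangle$ for all $\phi\in\mathcal F$ by averages over $m$ new points. Choose $g^+\in\mathcal F_L$ so that $\langle g^+-g,\phi\rangle$ matches these estimates as well as possible, uniformly in $\phi$ and to within $1/m$.

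By symmetrization and (3.3), the expected uniform estimation error is at most $C(\mathbb E[h^2(1+|x|^2)]/m)^{1/2}$. Splitting at $|x|^2=Cd\log m$ and using (2.1) and $\mathbb Eh^4\le C$ gives
$$\mathbb E[h^2(1+|x|^2)]\le Cd\,(\|h\|^2\log m+1/m).$$
Also $\|f-g^+\|^2\le2\sup_{\phi\in\mathcal F}|\langle f-g^+,\phi\rangle|$. Thus (3.5) holds for $e_t=\mathbb E\|f-g\|^2$, with $\kappa=d$ and $B=C\sqrt{\log m}$. Iterate as before, and pass to $H^1$ by Lemma 2.3 with $\eta=1/J$. ∎

The method does not rely on exact derivatives. Suppose $q\ge1$ and each gradient carries independent, identically distributed, centered noise with second moment $\zeta^2$. Then $V^2=\kappa(\|\nabla h\|^2+\zeta^2)$. The same iteration works with $e_*=4B^2(\kappa/m+\zeta\sqrt{\kappa/m})$, and gives part (a) with $\tau+\zeta\sqrt\tau$ in place of $\tau$.

### 3.4 Lower bounds

Let $\mathcal F^{(k)}$ consist of the functions in $\mathcal F$ that depend only on the first $k$ coordinates. Packings by sums of ridge functions appear in [24]. Here Lemma 2.3 makes such a construction work for every admissible $\sigma$ and $\rho$.

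**Lemma 3.7.** *Let $0<\eta<1$, $p\ge1$, $C\le k\le d$ and $1\le m\le k^p$. Then $\mathcal F^{(k)}$ contains at least $\exp(ckm^{1-\eta})$ functions with pairwise squared $L^2$ distances at least $cm^{-1-\eta}$.*

*Proof.* Choose an integer $s$ with $2/s\le\min\{\eta,1/(2p)\}$, and let $\mu=(4m)^{-1/s}$. Then $k\mu^2\ge c\sqrt k$. Hoeffding's inequality for random sign vectors gives $\lfloor e^{k\mu^2/4}\rfloor$ unit vectors in $\mathbb R^k$ with pairwise $|w\cdot w'|\le\mu$. For large $k$, we can form from them $m$ disjoint groups of a common size $M\ge e^{k\mu^2/5}$.

Consider sets $I$ with one vector from each group. A greedy choice gives at least
$$\frac{M^m}{2^mM^{m/2}}\ge\exp(ckm^{1-\eta})$$
such sets, any two of which differ in at least $m/2$ groups.

By (A1), there are $b,b'\in[-1,1]$ with $\sigma^{(s)}(b)\ne\sigma^{(s)}(b')$. For a small constant $\lambda>0$, the function
$$\psi(t)=\sigma(\lambda t+b)-\sigma(\lambda t+b')$$
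is bounded and satisfies $|\psi^{(s)}(t)|\ge c$ for $|t|\le2\sqrt K$. By Chebyshev's inequality, $\mathbb E\,\psi^{(s)}(w\cdot x)^2\ge c$ for every unit $w$. Put
$$g_I=\frac1{2m}\sum_{w\in I}\psi(w\cdot x)\in\mathcal F_1 .$$

For $I\ne I'$, the symmetric difference $I\triangle I'$ has between $m$ and $2m$ elements. The corresponding unit tensors $w^{\otimes s}$ have inner products at most $1/(4m)$ in absolute value. So their Gram matrix has smallest eigenvalue at least $\frac12$, and
$$\|\nabla^s(g_I-g_{I'})\|^2\ge\frac1{8m^2}\sum_{w\in I\triangle I'}\mathbb E\,\psi^{(s)}(w\cdot x)^2\ge\frac cm .$$
Applying Lemma 2.3 $s$ times, with a small enough exponent, gives $\|g_I-g_{I'}\|^2\ge cm^{-1-\eta}$.

To add a layer, choose $b_0\in(-1,1)$ with $\sigma'(b_0)\neq0$. Replace each $g$ by $\sigma(b_0+\lambda'g)$, for a small constant $\lambda'>0$. On a uniformly bounded family, this preserves distances up to constants and produces a uniformly bounded family in the next class. Repeat $L-1$ times. ∎

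An exact measurement can identify a member of a finite packing, so a further argument is needed. For deterministic measurements one would use Carl's inequality [25]. For random measurements, we hide the packing under a small random element of the class itself.

**Theorem 3.8.** *Let $0<\delta<1$, $p\ge1$, $C\le k\le d$ and $1\le N\le k^p$. Let $\Lambda_\omega:\operatorname{span}\mathcal F^{(k)}\to\mathbb R^N$ be a random linear map whose law does not depend on the target. Every estimator based on $(\omega,\Lambda_\omega f)$ satisfies*
$$\sup_{f\in\mathcal F^{(k)}}\mathbb E\|\hat f-f\|^2\ge c\Big(1+\frac{N\log k}k\Big)^{-1-\delta}.$$

*Proof.* Choose $0<\eta\le\frac12$ with $(1+\eta)/(1-\eta)\le1+\delta$. Put
$$M=\lceil k^{7p}\rceil,\qquad m=\big\lceil C_1(1+N\log k/k)^{1/(1-\eta)}\big\rceil.$$
Take $C_1$ large, and then $k$ large enough that $m\le k^{4p}$. Lemma 3.7 gives an $\varepsilon$-separated family $(g_\theta)_{\theta\in\Theta}$ with
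$$\varepsilon^2=cm^{-1-\eta},\qquad|\Theta|\ge8(1+2M)^N .$$

Draw $\theta_0,\dots,\theta_M$ uniformly from $\Theta$ and $\xi\sim N(0,I_M)$, all independently. Set
$$f=\tfrac12g_{\theta_0}+\chi,\qquad \chi=\frac1{4M}\sum_{i=1}^M\xi_ig_{\theta_i}.$$
By convexity and symmetry, $f\in\mathcal F^{(k)}$ unless $\sum|\xi_i|>2M$. That event has probability at most $1/M\le\frac18$. Also, for large $k$,
$$\mathbb P(\|\chi\|>\varepsilon/8)\le C/(M\varepsilon^2)\le\tfrac18.$$

Write $y_\theta=\Lambda_\omega g_\theta$ and $Y=[y_{\theta_1},\dots,y_{\theta_M}]$. Call $\theta$ *covered* if $y_\theta=Y\alpha_\theta$ for some $|\alpha_\theta|\le1$. This is equivalent to $y_\theta y_\theta^T\preceq YY^T$.

Let $H=\sum_{i=0}^My_{\theta_i}y_{\theta_i}^T$, with pseudoinverse $H^+$. The $M+1$ numbers $y_{\theta_i}^TH^+y_{\theta_i}$ are exchangeable and sum to at most $N$. If the one with $i=0$ is at most $\frac12$, then $y_{\theta_0}y_{\theta_0}^T\preceq H/2$, so $\theta_0$ is covered. Thus $\theta_0$ is uncovered with probability at most $2N/M\le\frac18$.

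Condition on $\omega,\theta_1,\dots,\theta_M$. For covered $\theta_0$,
$$\Lambda_\omega f=\frac1{4M}Y(2M\alpha_{\theta_0}+\xi).$$
This is a function of a Gaussian vector in the row space of $Y$, of dimension $r\le N$, with identity covariance and mean of norm at most $2M$. Let $\varphi_r$ be the standard Gaussian density. Every decoder $\hat\theta$ satisfies
$$\sum_{\theta\text{ covered}}\mathbb P(\hat\theta=\theta\mid\theta_0=\theta)\le\int_{\mathbb R^r}\sup_{a\in[-2M,2M]^r}\varphi_r(y-a)\,dy\le(1+2M)^N.$$
Hence $\mathbb P(\hat\theta=\theta_0)\le\frac14$.

Let $\hat\theta$ minimize $\|\hat f-\frac12g_\theta\|$. With probability at least $\frac12$, we have $f\in\mathcal F^{(k)}$, $\|\chi\|\le\varepsilon/8$ and $\hat\theta\ne\theta_0$. On this event $\|\hat f-f\|\ge\varepsilon/4-\varepsilon/8$, which proves the theorem. ∎

*Proof of Theorem 3.1(b).* Apply Theorem 3.8 with $k=d$ and $N=(q+1)n\le d^{p+2}$. The risk is at least $c(\tau/\log3d)^{1+\delta}$. Since $\tau\ge1/(2n)$, the claim follows. ∎

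**Corollary 3.9 (Higher derivatives).** *Fix $r\ge1$, $p\ge1$ and $\delta>0$. Suppose all derivatives of order at most $r$ are observed at $x_1,\dots,x_n$. If $d\ge C$ and $n\le d^p$, the minimax squared $L^2$ error is at least $cn^{-1-\delta}$.*

*Proof.* Take $0<\eta\le1/p$ and $k=\lceil\max\{C,n^\eta\}\rceil\le d$. On $\mathcal F^{(k)}$, the data amount to at most $N=n(k+1)^r$ linear measurements, and $N\le k^{1/\eta+2r}$. Apply Theorem 3.8 with exponent $\eta$, and choose $\eta$ small in terms of $r$ and $\delta$. ∎

### 3.5 The ReLU activation

The estimates in [1] use a Lipschitz bound on $\sigma'$, which ReLU does not satisfy. The lack of smoothness changes the minimax exponent.

**Theorem 3.10.** *Let $\sigma(t)=t_+$, $L=1$ and $\rho=N(0,I_d)$. If $n\ge C$ and $d\ge2n+1$, then $\mathcal R(n,d)\ge c(n\log n)^{-2/3}$.*

*Proof.* Put $k=2n$, and use only the coordinates $(t,z)\in\mathbb R\times\mathbb R^k$. Let $u\sim N(0,I/k)$. Let $A$ be an independent matrix from the Gaussian orthogonal ensemble, with off-diagonal variance one. Define
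$$f(t,z)=\tfrac1{16}\big(\eta|u\cdot z|-|t|\big)_++\tfrac\beta2z^TAz,$$
where $\beta=c_1k^{-3/2}/\log n$ and $\eta=c_2(n\log n)^{-2/3}$.

*Reduction to the class.* We have $(|a|-|t|)_+=(t+a)_++(t-a)_+-2t_+$. So the first term lies in $\frac12\mathcal F$ when $|u|^2\le3$.

For the second term, diagonalize $A$ and replace each square $a^2$ by
$$2\int_0^T\big((a-b)_++(-a-b)_+\big)\,db,\qquad T=C\sqrt{\log n}.$$
This equals $a^2$ for $|a|\le T$. After rescaling the units by $T$, its total outer weight is $4T^2$. With probability $1-o(1)$, the nuclear norm of $A$ is at most $Ck^{3/2}$, and all coordinates of all $z_i$ in the eigenbasis lie in $(-T,T)$.

Thus, for small $c_1$, with probability $1-o(1)$ some member of $\mathcal F$ has the same data as $f$ and the same derivative $\partial_tf$. Call $f$ *admissible* in this case.

*The posterior.* Let $Z=[z_1,\dots,z_n]$, and let $P$ project onto its range. Reveal the sample points, $Pu$ and $PAP$ to the estimator. These determine the values, the $t$-derivatives and $P\nabla_zf$ at the sample points. The remaining data are
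$$P^\perp\nabla_zf(x_i)=\gamma_iP^\perp u+\beta P^\perp Az_i,\qquad \gamma_i=\tfrac\eta{16}\operatorname{sign}(u\cdot z_i)\,1_{|t_i|<\eta|u\cdot z_i|},$$
and the vector $\gamma$ is known.

By orthogonal invariance, each of the $n$ coordinates $u_j$ of $P^\perp u$ is observed independently through $u_j\gamma+N(0,\beta^2Z^TZ)$. Its posterior is Gaussian, with precision
$$k+\beta^{-2}\gamma^T(Z^TZ)^{-1}\gamma.$$
We have $\mathbb E|\gamma|^2\le n\eta^3$. Also $Z^TZ\succeq ckI$ with probability $1-o(1)$, since $Z$ is a $2n\times n$ Gaussian matrix. For small $c_2$, the precision is therefore at most $2k$ with probability at least $\frac34$.

*Separation.* Draw $f'$, with parameter $u'$, independently from the posterior. With probability at least $\frac12$, both functions are admissible, $|u|,|u'|\le2$, and
$$|u-u'|\ge\tfrac12,\qquad |u+u'|\ge2|Pu|\ge1.$$
For such $u,u'$, a Gaussian $z$ satisfies, with probability at least $\frac12$,
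$$\big||u\cdot z|-|u'\cdot z|\big|=\min_\pm|(u\pm u')\cdot z|\ge c,\qquad |u\cdot z|,\,|u'\cdot z|\le C .$$
The derivatives $\partial_tf$ and $\partial_tf'$ differ by $\frac1{16}$ whenever $|t|$ lies between $\eta|u\cdot z|$ and $\eta|u'\cdot z|$. Hence $\|\partial_tf-\partial_tf'\|^2\ge c\eta$.

The two targets have the same data and the same joint law with those data. By the triangle inequality, every estimator has risk at least $c\eta$. ∎

## 4 Applications to uncertainty quantification

Let $f(x)$ be a scalar output of a simulation with random input $x\sim\rho$. One usually wants statistics $I_\phi=\mathbb E_\rho\,\phi(f)$, such as the mean or an expected excess $\mathbb E(f-a)_+$. The cost is the number of simulations, and each simulation supplies $\nabla f$ through an adjoint solve.

Build $\hat f$ from $n$ simulations by Definition 2.3 with $q=d$. Then use it as a control variate at $n$ new points:
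$$\hat I_\phi=\mathbb E_\rho\,\phi(\hat f)+\frac1n\sum_{i=n+1}^{2n}\big(\phi(f(x_i))-\phi(\hat f(x_i))\big).$$
The first term requires no further simulation.

**Theorem 4.1.** *(a) Under Assumption 2.1, let $0<\delta<1$ and $n\ge C$. For every $f\in\mathcal F$ and every 1-Lipschitz $\phi$, the estimator $\hat I_\phi$ is unbiased and*
$$\big(\mathbb E|\hat I_\phi-I_\phi|^2\big)^{1/2}\le C(\log3d)^C\,n^{-1+\delta}.$$

*(b) Let $\sigma$ satisfy (A1), and let $L=1$, $\rho=N(0,I_d)$ and $d\ge Cn$. Every estimator of $\mathbb E_\rho f$ based on values at $n$ independent points from $\rho$ has worst-case root mean square error at least $cn^{-1/2}$.*

*Proof.* (a) Given $\hat f$, the estimator has mean $I_\phi$ and variance at most $\|f-\hat f\|^2/n$. Apply the bound proved in Section 3.3.

(b) Choose $b\in[-1,1]$ with $\sigma''(b)\neq0$, and put $M(s)=\mathbb E\,\sigma(b+sZ)$ for $Z\sim N(0,1)$. Then $M'(s)=s\,\mathbb E\,\sigma''(b+sZ)$ is bounded away from zero near some $s_0\in(0,\frac12)$.

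Take $f=\sigma(w\cdot x+b)$ with $w\sim N(0,s^2I/d)$, where $s$ is either $s_0$ or $s_0(1+c_0/\sqrt n)$. Given the points, the two laws of $(w\cdot x_i)_{i\le n}$ are centered Gaussians with proportional covariances. Their relative entropy is $O(c_0^2)$. For small $c_0$, the two laws of the data are therefore within $\frac14$ in total variation.

If $d\ge Cn$, then $\big||w|-s\big|\le c_0s_0/(4\sqrt n)$ with probability at least $0.99$. On these events $f\in\mathcal F$, and the means $\mathbb E_\rho f=M(|w|)$ in the two cases differ by at least $c/\sqrt n$. The two-point testing bound gives the claim. ∎

## 5 Conclusion

For norm-bounded networks with smooth activations, each observed partial derivative has the same minimax value as an additional function evaluation, up to subpolynomial factors. Full gradients thus remove the factor $d$ from the sample complexity, and they nearly double the Monte Carlo exponent for output statistics.

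These results concern sample complexity. The estimator uses the input distribution, and we do not claim that it runs in polynomial time. We leave open the removal of the factor $n^\delta$, lower bounds for adaptively chosen points, and the exact exponent for ReLU networks.

## References

1. X. Feng and L. Zeng. Gradient-enhanced deep neural network approximations. arXiv:2211.04226, 2022.
2. W. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz and R. Pascanu. Sobolev training for neural networks. *NeurIPS*, 2017.
3. K. Fisher, M. T. C. Li, Y. Marzouk and T. Schorlepp. Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050, 2025.
4. J. Peng, J. Hampton and A. Doostan. On polynomial chaos expansion via gradient-enhanced $\ell_1$-minimization. *J. Comput. Phys.* 310, 2016.
5. B. Adcock and Y. Sui. Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements. *Constr. Approx.* 50, 2019.
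6. P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. *Ann. Statist.* 35, 2007.
7. P. Constantine, E. Dow and Q. Wang. Active subspace methods in theory and practice: applications to kriging surfaces. *SIAM J. Sci. Comput.* 36, 2014.
8. D. Luo, T. O'Leary-Roseberry, P. Chen and O. Ghattas. Dimension reduction for derivative-informed operator learning: an analysis of approximation errors. arXiv:2504.08730, 2025.
9. N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
10. R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
11. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
12. W. E, C. Ma and L. Wu. A priori estimates of the population risk for two-layer neural networks. *Commun. Math. Sci.* 17, 2019.
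13. W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.* 1, 2020.
14. N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
15. N. Gozlan and C. Léonard. Transport inequalities. A survey. *Markov Process. Related Fields* 16, 2010.
16. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
17. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
18. E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2007.
19. D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49, 2019.
20. H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
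21. P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.* 3, 2002.
22. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
23. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
24. J. Klusowski and A. Barron. Minimax lower bounds for ridge combinations including neural nets. *ISIT*, 2017.
25. B. Carl. Entropy numbers, $s$-numbers, and eigenvalue problems. *J. Funct. Anal.* 41, 1981.
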